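\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\R{\mathbb{R}}
\newcommand\dd{\mathrm{d}}
\newcommand\ee{\mathrm{e}}
\newcommand\supp{\operatorname{supp}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\cK{\mathcal{K}}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\ball{\mathbb{B}}
\newcommand\eref[1]{Eq.~\ref{#1}}
\newcommand\sref[1]{Section~\ref{#1}}
\newcommand\aref[1]{Appendix~\ref{#1}}

\title{Sharp critical exponents of grokking phase transitions\\ for anisotropic and fractal data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

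\begin{abstract}
We determine which critical exponents can occur at the grokking transition of a perceptron. Žunkovič and Ilievski found the exponent $(D+1-2\xi)/2$ for isotropic data in a $D$-dimensional ball whose density diverges with a power $\xi<1$ at the boundary. We remove the symmetry assumption and allow every $\xi<D$. For a smooth loss and almost every initial condition, we prove that the exponent lies in an explicit interval, and for $\xi\geq0$ we show that every point of this interval occurs. The isotropic formula is the lower endpoint when $\xi\leq1$. When $\xi>1$ it lies outside the interval, and the lower endpoint is $k/2+\beta/(1+\beta)$, where $k$ and $\beta$ are the integer and fractional parts of $D-\xi$. We also find the large-sample law of the grokking time. Finally, we calculate exact critical exponents for learning local rules with fixed positive attention tensors of bond dimension two.
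\end{abstract}

\tableofcontents

\section{Introduction}
A model groks when it starts to generalise only after it has fitted its training set~\cite{power}. Žunkovič and Ilievski~\cite{ZI} showed that this already happens for a perceptron trained on two separated classes, and that it has the form of a phase transition. The test error reaches zero at a finite time $t_\epsilon$, and shortly before that it behaves as $(t_\epsilon-t)^\nu$. Their most general result concerns isotropic data in a $D$-dimensional ball, with a density that diverges as the power $-\xi$ of the distance to the boundary. For such data they obtain
\begin{align}
\label{eq:ZI}
\nu=\frac{D+1-2\xi}{2},\qquad 0\leq\xi<1 .
\end{align}
They suggest that the formula is valid more broadly, also for $\xi\geq1$, and compare it with simulations of a tensor network that learns a cellular automaton.

Latent representations are rarely isotropic. They may fill a domain with corners, lie on a submanifold, or be fractal, as the tensor-network features of~\cite{ZI} are. We ask what remains of \eref{eq:ZI} for such data. We read $\xi$ as the statement that the mean density in a ball of radius $r$ centred at the boundary is of order $r^{-\xi}$. Equivalently, the ball has mass of order $r^\alpha$, where $\alpha=D-\xi$. The answer is expressed through the function
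\begin{align}
\label{eq:nu}
\nu_D(\alpha)=\begin{cases}
\dfrac k2+\dfrac{\beta}{1+\beta}, & \alpha=k+\beta<D-1,\quad k=\lfloor\alpha\rfloor,\\[2ex]
\alpha-\dfrac{D-1}{2}, & \alpha\geq D-1 .
\end{cases}
\end{align}
The second branch is \eref{eq:ZI}. The first branch does not depend on the ambient dimension.

\textbf{Main contributions--} We prove three results.
\begin{itemize}
\item Without any symmetry, and for every smooth loss, the critical exponent satisfies $\nu_D(\alpha)\leq\nu\leq\alpha$. For $\alpha\leq D$ every value in this range occurs. On smooth convex domains \eref{eq:ZI} is exact (Theorem~\ref{thm:main}, \sref{sec:perceptron}).
\item For large training sets the grokking time has an extreme-value law. In the uniform ball model of~\cite{ZI} with $N$ samples per class it is of order $N^{-2/(D+1)}$, and its limit law is a scale mixture of Weibull distributions (\sref{sec:time}).
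\item For local rules learned with fixed positive $2\times2$ attention matrices, the exponent takes one of at most three explicit values, determined by the eigenvalues of these matrices and of their product (\sref{sec:tn}).
\end{itemize}

\textbf{Broader impact--} The results apply whenever a linear last layer is trained on frozen, bounded, separable features. They specify what a measured exponent says about those features: it confines their boundary dimension to the range $\nu_D(\alpha)\leq\nu\leq\alpha$, and in general it does not determine that dimension. The main tool is an inequality for the mass of thin caps of a general measure, which may also be useful in the study of random polytopes.

\section{Related work}
The closest work is~\cite{ZI}, from which we take the models, the observables, and the picture of the test error as the mass of a thin cap. Several solvable models of grokking have appeared since. They include linear estimators~\cite{levi}, logistic regression near the separability threshold~\cite{beck}, homogeneous networks with large initialisation~\cite{lyu}, ridge regression~\cite{xu}, and a bilinear toy model~\cite{gning}. These papers are mainly concerned with the length of the delay. Amir~\cite{amir} relates the accuracy curve to the distribution of the times at which margins change sign, and Kataria~\cite{kataria} fits a Weibull model to measured grokking times. We know of no extension of \eref{eq:ZI} to general data, and of no calculation of the exponent for the tensor-network model.

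Our geometric arguments are related to the theory of random polytopes. Schneider~\cite{schneider} showed that the expected mean-width deficit of $n$ uniform points in a convex body lies between the orders $n^{-2/(D+1)}$ and $n^{-1/D}$. This is the counterpart, for uniform measures, of our range at $\alpha=D$. Cap coverings were developed for convex bodies by Bárány and Larman~\cite{BL} and for log-concave measures by Pafis~\cite{pafis}. Bárány et al.~\cite{BFGHR} compare random polytopes with unions of light caps for arbitrary measures. We borrow two ideas. The first is that a cap and the corresponding dual cap have reciprocal sizes, which was used in polytope approximation by Arya et al.~\cite{arya}. The second is Minty's change of variables for monotone operators~\cite{minty}. To our knowledge the resulting inequality for measures of fractional dimension, with the exponent of \eref{eq:nu}, is new.

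In \sref{sec:tn} we read off a local exponent of a stationary measure from a periodic orbit. This device is classical in the study of disordered chains and goes back at least to Halperin~\cite{halperin}.

\section{Perceptron grokking with general data}
\label{sec:perceptron}
Let the two equally likely classes have compactly supported laws $P^\pm$ on $\R^D$. We assume that the convex hulls $\cK_\pm$ of their supports are disjoint. The model is $\operatorname{sgn}(w\cdot x+b)$, with parameters $\theta=(w,b)$. We encode a labelled sample by $z=y(x,1)$, and write $P$ for the law of $z$ and $\Sigma$ for its support. The test error and the cone of perfect classifiers are
\begin{align}
\label{eq:error}
E(\theta)=P(\theta\cdot z<0),\qquad \cZ=\{\theta:E(\theta)=0\}=\{\theta:\theta\cdot z\geq0\text{ for all }z\in\Sigma\}.
\end{align}

Training is a flow $\dot\theta=V(\theta)$, where $V$ is any $C^1$ vector field with bounded derivative. This includes gradient flow for the square or logistic loss on any fixed training set, with any $L_2$ regularisation $\lambda_2\geq0$. For the square loss with $N$ samples per class,
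\begin{align}
\label{eq:square}
V(\theta)=a_N-G_N\theta,\qquad a_N=\frac1{2N}\sum_{i=1}^{2N}z_i,\qquad G_N=\frac1{2N}\sum_{i=1}^{2N}z_i\otimes z_i+\lambda_2 I .
\end{align}
We write $E(t)=E(\theta(t))$. Let $t_\epsilon$ be the first time at which $E(t)=0$, and let $\Omega$ be the set of initial conditions with $0<t_\epsilon<\infty$. On $\Omega$ we denote by $\underline\nu$ and $\overline\nu$ the lower and upper limits of $\log E(t_\epsilon-s)/\log s$ as $s\downarrow0$. If they agree, their value is the critical exponent $\nu$.

We describe a class with law $\mu$ and hull $\cK$ by the following conditions, in which $c,C>0$ are constants and $0<r\leq1$:
\begin{align}
\mu(B(x,r))&\leq Cr^\alpha\quad\text{for all }x\in\partial\cK,\tag{U}\\
\mu(B(x,r))&\geq c\,r^\alpha\quad\ \text{for all }x\in\partial\cK\cap\supp\mu.\tag{L}
\end{align}
The boundary is taken in $\R^D$, so $\partial\cK=\cK$ if $\cK$ has no interior. The isotropic data of \eref{eq:ZI} satisfy both conditions with $\alpha=D-\xi$. Every bounded density satisfies (U) with $\alpha=D$. We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to positive constant factors. In statements about a single trajectory they refer to small $s$, and the constants may depend on the trajectory.

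\begin{theorem}
\label{thm:main}
Let $\alpha>0$ and let both classes satisfy \textup{(U)}.
\begin{enumerate}
\item[(a)] For Lebesgue-almost every $\theta(0)\in\Omega$ we have $E(t_\epsilon-s)\lesssim s^{\nu_D(\alpha)}\log^2(1/s)$. If \textup{(L)} holds as well, then also $E(t_\epsilon-s)\gtrsim s^\alpha$, and hence
\[
\nu_D(\alpha)\leq\underline\nu\leq\overline\nu\leq\alpha .
\]
\item[(b)] If $\theta(0)$ is random and has a density, then there are sets $\Omega'\subset\Omega$, with $\Pr(\Omega\setminus\Omega')$ arbitrarily small, such that $\mathbb E[1_{\Omega'}E(t_\epsilon-s)]\lesssim s^{\nu_D(\alpha)}$.
\item[(c)] Suppose that $\alpha=D-\xi\geq D-1$, that \textup{(L)} holds, and that $\cK_\pm$ are convex bodies with $C^2$ boundaries contained in $\supp P^\pm$. Then $E(t_\epsilon-s)\asymp s^{(D+1-2\xi)/2}$ for almost every $\theta(0)\in\Omega$.
\end{enumerate}
The range in \textup{(a)} cannot be reduced:
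\begin{enumerate}
\item[(d)] For every $0<\alpha\leq D$ and every $\nu\in[\nu_D(\alpha),\alpha]$ there are classes satisfying \textup{(U)} and \textup{(L)} with the following property. For the flow of \eref{eq:square}, with any training set and any $\lambda_2\geq0$, the critical exponent equals $\nu$ almost everywhere on a non-empty open subset of $\Omega$.
\end{enumerate}
\end{theorem}

If $\xi>1$, then $\nu_D(\alpha)\geq\alpha/2>(D+1-2\xi)/2$. Therefore \eref{eq:ZI} holds for no data with $\xi>1$, except on a null set of initial conditions. For example, for $D=3$ and $\xi=3/2$ it would give $\nu=1/2$, while the possible exponents fill the interval $[5/6,3/2]$.

\subsection{Test error dynamics}
We first reduce the dynamics to a static question. For later use we allow $P$ in \eref{eq:error} to be any compactly supported law on $\R^n$ that satisfies the following hypothesis.
\begin{itemize}
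\item[(H)] Some $\theta$ has $\theta\cdot z>0$ on all of $\Sigma$. For almost every $\theta\in\partial\cZ$, with respect to surface measure, exactly one point $z_*\in\Sigma$ has $\theta\cdot z_*=0$.
\end{itemize}
The first part makes $\cZ$ a convex cone with interior, so $\partial\cZ$ has a unique inner unit normal $\mathbf n(\theta)$ almost everywhere. Each $z\in\Sigma$ with $\theta\cdot z=0$ is an inner normal at $\theta$. The second part of (H) is therefore automatic if no two points of $\Sigma$ lie on one ray from the origin, which is the case for $z=y(x,1)$. By strict convexity, (H) also holds in the bias-free ball models of~\cite{ZI}, where $z=yx$ ranges over a unit ball centred at $\varepsilon e_1$ with $\varepsilon>1$ and $D\geq2$.

We call $\theta\in\partial\cZ$ \emph{regular} if both $\mathbf n(\theta)$ and $z_*$ are unique. Then $\mathbf n(\theta)=z_*/|z_*|$. We put
\[
\theta_*=\theta(t_\epsilon),\qquad F_\theta(\delta)=P(\theta\cdot z\leq\delta).
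\]

\begin{lemma}
\label{lem:cross}
Assume \textup{(H)}, and let $\mathcal N\subset\partial\cZ$ have surface measure zero. For almost every $\theta(0)\in\Omega$, the point $\theta_*$ is regular, it is not in $\mathcal N$, and $\kappa=V(\theta_*)\cdot z_*>0$. Moreover, for every $\eta\in(0,1)$ and all small $s>0$,
\begin{align}
\label{eq:sandwich}
F_{\theta_*}\big((1-\eta)\kappa s\big)\leq E(t_\epsilon-s)\leq F_{\theta_*}\big((1+\eta)\kappa s\big).
\end{align}
\end{lemma}

\begin{proof}
Let $\Phi_t$ be the flow, and define $\Psi(t,\theta)=\Phi_{-t}(\theta)$ on $(0,\infty)\times\partial\cZ$. Every $\theta(0)\in\Omega$ equals $\Psi(t_\epsilon,\theta_*)$. The surface $\partial\cZ$ is a Lipschitz graph, and $\Psi$ is locally Lipschitz. Since $\partial_t\Psi=-\mathrm D\Phi_{-t}(\theta)V(\theta)$, the Jacobian of $\Psi$ is almost everywhere
\begin{align}
\label{eq:jacobian}
J(t,\theta)=|\det \mathrm D\Phi_{-t}(\theta)|\,|V(\theta)\cdot\mathbf n(\theta)| .
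\end{align}
By the area formula~\cite{EG}, the volume of $\Psi(A)$ is at most $\int_AJ$. Hence the initial conditions for which $\theta_*$ is not regular, or lies in $\mathcal N$, or has $\kappa=0$, form a null set.

Take any other initial condition. We have $\theta(t_\epsilon-s)=\theta_*-sV(\theta_*)+o(s)$. By compactness, $\theta_*\cdot z$ has a positive lower bound on $\Sigma$ outside any neighbourhood of $z_*$. Hence there are a neighbourhood $U$ of $z_*$ in $\Sigma$ and $s_0>0$ such that, for $0<s\leq s_0$,
\begin{align}
\label{eq:local}
|\theta(t_\epsilon-s)\cdot z-\theta_*\cdot z+\kappa s|<\eta|\kappa|s\quad(z\in U),\qquad \theta(t_\epsilon-s)\cdot z>0\quad(z\in\Sigma\setminus U).
\end{align}
If $\kappa<0$, all margins would be positive before $t_\epsilon$, which contradicts the definition of $t_\epsilon$. So $\kappa>0$. For small $s$ the inequality $\theta_*\cdot z\leq\kappa s$ forces $z\in U$, and \eref{eq:sandwich} follows from \eref{eq:local}.
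\end{proof}

\subsection{Mass of thin caps}
Let $\mu$ be a compactly supported probability measure on $\R^D$, let $\cK$ be the convex hull of its support, and let $h(u)=\max_{x\in\cK}u\cdot x$. For $u\in\R^D$ we define a cap and its mass by
\[
\cC(u,\delta)=\{x\in\cK:h(u)-u\cdot x\leq\delta\},\qquad M(u,\delta)=\mu(\cC(u,\delta)).
\]
An individual cap can be heavy, for instance at a flat face. The next inequality controls the average over directions.

\begin{proposition}
\label{prop:cap}
If $\mu$ satisfies \textup{(U)}, then for every $L>1$ and all $0<\delta\leq1$,
\[
\int_{1/L\leq|u|\leq L}M(u,\delta)\,\dd u\lesssim\delta^{\nu_D(\alpha)},
\]
with a constant independent of $\delta$.
\end{proposition}

\begin{proof}
Since $M(\lambda u,\lambda\delta)=M(u,\delta)$ for $\lambda>0$, it suffices to integrate over $1/2\leq|u|\leq1$. Let $\ball$ be the closed unit ball, and write $|\cdot|$ also for volume. We use John's theorem~\cite{john}: a convex body in $\R^D$ is contained in the $D$-fold dilate, about its centre, of the inscribed ellipsoid of largest volume.

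For $u\in\ball$ let $\hat\cC(u)=\cC(u,\delta)+\delta\ball$. Let $r_1\geq\dots\geq r_D$ be the semi-axes of its John ellipsoid, and put $R_j(u)=r_1\cdots r_j$ and $R_0=1$. The body $\hat\cC(u)$, and with it each $r_i$, depends continuously on $u$. As $\hat\cC(u)$ contains a ball of radius $\delta$, we have $r_D\geq\delta/D$.

\emph{Step 1: the mass of one cap.} Suppose that $x\in\cC(u,\delta)$ and $B(x,\rho)\subset\cK$. Half of this ball lies in the cap, so $\rho/2\leq Dr_D$. Thus every point of the cap is within $2Dr_D$ of $\partial\cK$. For $0\leq j\leq D-1$, the cap can be covered by $\lesssim R_j/r_{j+1}^j$ cubes of side $r_{j+1}$ that meet it. Each cube lies in a ball of radius $\lesssim r_{j+1}$ centred on $\partial\cK$. By (U),
\begin{align}
\label{eq:one cap}
M(u,\delta)\lesssim R_j\,r_{j+1}^{\alpha-j}.
\end{align}

\emph{Step 2: the average size of a cap.} We claim that
\begin{align}
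\label{eq:minty}
\int_\ball R_j(u)\,\dd u\lesssim\delta^{j/2}.
\end{align}
This is clear for $j=0$. For $j\geq1$ let $\pi_I$ be the projection onto a set $I$ of $j$ coordinates. The Cauchy--Binet formula, applied to the $j$ longest semi-axes, gives $R_j(u)\lesssim\sum_{I}|\pi_I\hat\cC(u)|$. Fix $I$ and fix the coordinates of $u$ outside $I$. It is enough to show that the set
\[
W=\{(\pi_Iu,\pi_Ix):u\in\ball,\ x\in\hat\cC(u)\}\subset\R^{2j}
\]
has volume $\lesssim\delta^{j/2}$.

If $x\in\cC(u,\delta)$ and $x'\in\cC(u',\delta)$, then $u\cdot(x-x')\geq-\delta$ and $u'\cdot(x'-x)\geq-\delta$. Hence $(u-u')\cdot(x-x')\geq-2\delta$. For points of the thickened caps the bound becomes $-6\delta$. Since $u-u'$ is supported on $I$, any two points $(p,q)$ and $(p',q')$ of $W$ satisfy $(p-p')\cdot(q-q')\geq-6\delta$. If $p+q=p'+q'$, this says $|p-p'|^2\leq6\delta$. The shear $(p,q)\mapsto(p,p+q)$ preserves volume, and $p+q$ stays in a fixed bounded set. Fubini's theorem now gives $|W|\lesssim\delta^{j/2}$, which proves \eref{eq:minty}.

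This settles the case $\alpha\geq D-1$. Indeed, for $|u|\geq1/2$ the set $\hat\cC(u)$ lies in a slab of width $4\delta$, so $r_D\leq2\delta$. \eref{eq:one cap} and \eref{eq:minty} with $j=D-1$ give the bound $\delta^{(D-1)/2+\alpha-(D-1)}$. From now on let $\alpha=k+\beta<D-1$.

\emph{Step 3: dual caps.} For $x\in\cK$ let
\[
S(x)=\{u\in\ball:x\in\cC(u,\delta)\},\qquad\omega(x)=|S(x)| .
\]
The set $S(x)$ is convex, because $h$ is convex, and it contains a neighbourhood of the origin. Let $u_0+\cE$ be its John ellipsoid, with $\cE$ centred at zero. Take $u\in u_0+\frac12\cE$ and $v\in\frac12\cE$, so that $u\pm v\in S(x)$. Every $x'\in\cC(u,\delta)$ satisfies
\[
(u\pm v)\cdot(x'-x)\leq\delta,\qquad u\cdot(x'-x)\geq-\delta .
\]
Hence $|v\cdot(x'-x)|\leq2\delta$ on $\cC(u,\delta)$, and $|v\cdot(x'-x)|\leq3\delta$ on $\hat\cC(u)$. We apply this to the two ends of the $i$th axis of the John ellipsoid of $\hat\cC(u)$. It shows that the component of $v$ along that axis is at most $3\delta/r_i$ in modulus. So $\frac12\cE$ lies in a box with these half-sides. Using $\omega(x)\leq(2D)^D|\frac12\cE|$ and $\delta/r_i\leq D$, we obtain
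\begin{align}
\label{eq:dual}
\omega(x)\leq C_0\,\frac{\delta^{k+1}}{R_{k+1}(u)},
\end{align}
where $C_0$ depends only on $D$. We have shown this for all $u$ in a subset of $S(x)$ of volume at least $(2D)^{-D}\omega(x)$.

\emph{Step 4: conclusion.} Let $T$ be the Borel set of pairs $(x,u)$ with $u\in S(x)$ that satisfy \eref{eq:dual}. We use in turn Step~3, Fubini's theorem, \eref{eq:one cap} with $j=k$, and Jensen's inequality together with \eref{eq:minty}:
\begin{align*}
\int\omega^{1+\beta}\,\dd\mu
&\lesssim\iint_T\omega(x)^\beta\,\dd u\,\dd\mu(x)
\lesssim\int_\ball M(u,\delta)\left(\frac{\delta^{k+1}}{R_k\,r_{k+1}}\right)^{\beta}\dd u\\
&\lesssim\delta^{(k+1)\beta}\int_\ball R_k^{1-\beta}\,\dd u
\lesssim\delta^{(k+1)\beta+k(1-\beta)/2}=\delta^{(1+\beta)\nu_D(\alpha)} .
\end{align*}
Finally, $\int_\ball M(u,\delta)\,\dd u=\int\omega\,\dd\mu$, and Hölder's inequality bounds this by a constant times $\delta^{\nu_D(\alpha)}$.
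\end{proof}

\subsection{Critical exponents}
\label{sec:exponents}
We now prove parts (a)--(c) of Theorem~\ref{thm:main}. The construction for part (d) is in \aref{app:sharp}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)--(c)]
Let $h_\pm$ and $M_\pm$ refer to $P^\pm$. Take $\theta=(w,b)\in\partial\cZ$, and let $y$ be a class on which the smallest margin is zero. With $u=-yw$ we have $yb=h_y(u)$, and the margin of a point $x$ of this class is $h_y(u)-u\cdot x$.

This has two consequences. First, $\partial\cZ$ is contained in two Lipschitz graphs over the variable $w$. By Lemma~\ref{lem:cross}, $w_*$ therefore avoids any given null subset of $\R^D$ for almost every initial condition. Second, at a regular point the margins of the other class have a positive lower bound, so that
\begin{align}
\label{eq:margin cap}
F_{\theta_*}(\delta)=\tfrac12M_y(-yw_*,\delta)\quad\text{for small }\delta .
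\end{align}
In view of \eref{eq:sandwich}, parts (a) and (c) follow once we prove the corresponding bounds on $M(u,\delta)$ for almost every $u\neq0$.

(a) By Proposition~\ref{prop:cap}, the series $\sum_{n\geq1}n^{-2}2^{n\nu_D(\alpha)}M(u,2^{-n})$ is integrable on every annulus, and so it is finite almost everywhere. Since $M$ is monotone in $\delta$, this gives $M(u,\delta)\lesssim\delta^{\nu_D(\alpha)}\log^2(1/\delta)$. For the lower bound let $x_u\in\supp\mu$ maximise $u\cdot x$. Then $x_u\in\partial\cK$, and the cap contains $\cK\cap B(x_u,\delta/|u|)$. By (L) its mass is $\gtrsim\delta^\alpha$.

(b) By the first observation above, the law of $w_*$ on $\Omega$ has a density $\psi$. Let $\Omega_L$ be the set of initial conditions that satisfy the conclusions of Lemma~\ref{lem:cross}, have $1/L\leq|w_*|\leq L$ and $\psi(w_*)\leq L$, and satisfy
\[
E(t_\epsilon-s)\leq F_{\theta_*}(2\kappa s)\leq M_+(-w_*,Ls)+M_-(w_*,Ls)\qquad(0<s\leq1/L).
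\]
By \eref{eq:sandwich} and \eref{eq:margin cap}, these sets increase to $\Omega$ up to a set of probability zero. Proposition~\ref{prop:cap} gives
\begin{align}
\label{eq:average}
\mathbb E\big[1_{\Omega_L}F_{\theta_*}(2\kappa s)\big]\leq L\int_{1/L\leq|u|\leq L}(M_++M_-)(u,Ls)\,\dd u\lesssim s^{\nu_D(\alpha)} .
\end{align}

(c) By Alexandrov's theorem~\cite{EG}, a convex function has a second-order Taylor expansion almost everywhere. Thus, for almost every $u$ and all small $v$, we have $h(u+v)\leq h(u)+v\cdot x_u+C_u|v|^2$. For $x\in\cC(u,\delta)$ this implies $v\cdot(x-x_u)\leq\delta+C_u|v|^2$. Taking $v$ of length $\sqrt\delta$ along $x-x_u$, we get $|x-x_u|\lesssim\sqrt\delta$. The cap has height at most $\delta/|u|$, so it is covered by $\lesssim\delta^{-(D-1)/2}$ balls of radius $\lesssim\delta$ centred on $\partial\cK$. By (U), $M(u,\delta)\lesssim\delta^{\alpha-(D-1)/2}$.

Conversely, since the boundary is $C^2$, the set $\partial\cK\cap\cC(u,\delta/2)$ contains a graph over a tangent disc of radius $\gtrsim\sqrt\delta$. It therefore contains the centres of $\gtrsim\delta^{-(D-1)/2}$ disjoint balls of radius $\delta/(2|u|)$. Their intersections with $\cK$ lie in $\cC(u,\delta)$, and (L) gives the matching lower bound.
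\end{proof}

For isotropic data the two-sided estimate in (c) holds for every $u\neq0$ by symmetry. Lemma~\ref{lem:cross} then also proves \eref{eq:ZI} in its original bias-free setting.

\paragraph{$L_1$ regularisation --} Smoothness of the loss cannot be dropped from Theorem~\ref{thm:main}. Let $D\geq2$, let $P^+$ be uniform on $[1,2]\times[-1,1]^{D-1}$, and let $P^-$ be its reflection in the origin, so that $\alpha=D$. Add the penalty $\lambda_1\|\theta\|_1$, with $0<\lambda_1<3/2$, to the population square loss. The subgradient flow decouples. We have $\dot w_1=\frac32-\lambda_1-\frac73w_1$ for $w_1>0$, and every other coordinate moves to zero at speed at least $\lambda_1$ and then stays there. Start with $b$ near $-2$, with $w_1>0$ small, and with the remaining weights so small that they vanish before the transition. Near the transition $E=\frac12(|b|/w_1-1)_+$, and $|b|/w_1$ has a negative derivative. Hence $\nu=1<\nu_D(D)$ on an open set of initial conditions. For these data, no smooth loss gives so sharp a transition on a set of positive measure.

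\subsection{Grokking time}
\label{sec:time}
The grokking time $t_{\rm G}$ is $t_\epsilon$ minus the first time at which the training error is zero. We set $t_{\rm G}=\infty$ if $t_\epsilon=\infty$. We draw $N$ independent samples from each class and train with \eref{eq:square}. Let $a$ and $G$ be the limits of $a_N$ and $G_N$, and call $\dot\theta=a-G\theta$ the population flow.

The difficulty is that the trajectory depends on the samples on which its training error is measured. The random initial condition removes this dependence in the limit: the entry point $\theta_*$ becomes independent of the whole training set, in total variation. The grokking time is then governed by the smallest of $2N$ independent margins. The proof is in \aref{app:time}.

\begin{theorem}
\label{thm:time}
Assume \textup{(H)}, that $G$ is invertible, and that $G^{-1}a$ is in the interior of $\cZ$. Let $\theta(0)$ be independent of the samples, with a density that vanishes on $\cZ$ and is continuous outside $\cZ$. Let $\Theta$ and $\kappa$ be the entry point and the speed given by Lemma~\ref{lem:cross} for the population flow. Then for every $\eta\in(0,1)$, uniformly in $s>0$ as $N\to\infty$,
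\[
\mathbb E\,\ee^{-2NF_\Theta((1+\eta)\kappa s)}-o(1)\leq\Pr(t_{\rm G}>s)\leq\mathbb E\,\ee^{-2NF_\Theta((1-\eta)\kappa s)}+o(1).
\]
\end{theorem}

The assumption on $\theta(0)$ is met by a Gaussian initialisation conditioned on a non-zero initial test error.

\begin{corollary}
\begin{enumerate}
\item[(a)] Consider the bias-free uniform ball model with fixed $D\geq2$, $\varepsilon>1$ and $\lambda_2\geq0$, and with $\theta(0)$ as in Theorem~\ref{thm:time}. For every $\tau>0$,
\[
\Pr\Big((2N)^{\frac2{D+1}}t_{\rm G}>\tau\Big)\to\mathbb E\exp\left[-c_D\Big(\frac{\kappa\tau}{|\Theta|}\Big)^{\frac{D+1}2}\right],\qquad c_D=\frac{2^{(D+1)/2}\,v_{D-1}}{(D+1)\,v_D},
\]
where $v_j$ is the volume of the unit ball in $\R^j$.
\item[(b)] Consider a perceptron that satisfies \textup{(U)}, \textup{(L)} and the assumptions of Theorem~\ref{thm:time}. For every $\eta>0$ there are $c,C>0$ such that, for all large $N$,
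\[
\Pr\big(cN^{-1/\nu_D(\alpha)}\leq t_{\rm G}\leq CN^{-1/\alpha}\big)\geq1-\eta .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Here $a=\varepsilon e_1$ and $G=(\lambda_2+\frac1{D+2})I+a\otimes a$. So $G^{-1}a$ is a positive multiple of $e_1$ and lies in the interior of $\cZ$. The set $\{\Theta\cdot z\leq\delta\}$ is a cap of the unit ball of height $\delta/|\Theta|$, so $F_\Theta(\delta)\sim c_D(\delta/|\Theta|)^{(D+1)/2}$. We apply dominated convergence in Theorem~\ref{thm:time} and let $\eta\to0$.

(b) Theorem~\ref{thm:time} and the inequality $1-\ee^{-x}\leq x$ give
\[
\Pr(t_{\rm G}\leq s)\leq\Pr(\Omega\setminus\Omega_L)+2N\,\mathbb E[1_{\Omega_L}F_\Theta(2\kappa s)]+o(1),
\]
where $\Omega_L$ refers to the population flow. We choose $L$ large and then use \eref{eq:average} with $s=cN^{-1/\nu_D(\alpha)}$ and $c$ small. For the upper bound, (L) gives $F_\Theta(\delta)\geq c_\Theta\delta^\alpha$ for $\delta\leq1$, with $c_\Theta>0$ almost surely. Hence $\limsup_N\Pr(t_{\rm G}>CN^{-1/\alpha})\leq\mathbb E\,\ee^{-2c_\Theta(\kappa C/2)^\alpha}$, which tends to zero as $C\to\infty$.
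\end{proof}

For the ball model, \cite{ZI} give an approximate upper estimate of $t_{\rm G}$ that does not depend on $N$. Part (a) identifies the true scale and the limit law. The shape parameter of the Weibull distributions is the critical exponent.

\section{Learning local rules with tensor networks}
\label{sec:tn}
Theorem~\ref{thm:main}(d) shows that the boundary dimension does not determine the exponent. For the tensor-network features of~\cite{ZI} we can instead use Lemma~\ref{lem:cross} directly.

\subsection{Teacher and student models}
We work in the bulk of an infinite input $x\in\{0,1\}^{\mathbb Z}$ with independent fair entries. The teacher is any $K$-local rule $y=\mathrm{rule}(x_{-K},\dots,x_K)\in\{\pm1\}$. The student has fixed $2\times2$ attention matrices $A_0,A_1$ and fixed boundary vectors $v^{\rm L},v^{\rm R}$. Its output is $\operatorname{sgn}(\ell B_{x_0}r)$, where the row vector $\ell$ and the column vector $r$ are the limits of the normalised products
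\[
v^{\rm L}A_{x_{-n}}\cdots A_{x_{-1}},\qquad A_{x_1}\cdots A_{x_n}v^{\rm R}\qquad(n\to\infty).
\]
The parameters $\theta=(B_0,B_1)\in\R^8$ follow any flow of the kind allowed in \sref{sec:perceptron}. We make two assumptions.
\begin{itemize}
\item[(P)] In some basis, $A_0$, $A_1$, $v^{\rm L}$ and $v^{\rm R}$ have positive entries. Both matrices are invertible, and they share neither their left nor their right Perron eigenvector.
\item[(S)] Some $\theta$ classifies all inputs with a positive margin.
\end{itemize}

\subsection{Critical exponent}
For an invertible positive $2\times2$ matrix $A$, let $\chi(A)>1$ be the ratio of the moduli of its eigenvalues, and put $\gamma(A)=\log2/\log\chi(A)$.

\begin{theorem}
\label{thm:tn}
Assume \textup{(P)} and \textup{(S)}. For almost every $\theta(0)\in\Omega$ we have $E(t_\epsilon-s)\asymp s^\nu$, where
\begin{align*}
\nu&\in\{2\gamma(A_0),\ \gamma(A_0)+\gamma(A_1),\ 2\gamma(A_1)\}&&\text{if }\det A_0>0\text{ and }\det A_1>0,\\
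\nu&=2\gamma(A_i)&&\text{if }\det A_i>0>\det A_{1-i},\\
\nu&=4\gamma(A_0A_1)&&\text{if }\det A_0<0\text{ and }\det A_1<0 .
\end{align*}
These values do not depend on the rule, on its range $K$, or on the flow.
\end{theorem}

\begin{proof}
We use the basis of (P). This changes $\theta$ linearly and rescales the features by positive factors, which leaves the test error unchanged. Write $\ell\propto(1,p)$ and $r\propto(1,q)^{\mathsf T}$. The matrix $A_i$ acts on $q\in(0,\infty)$ by a Möbius map $f_i$. This map is increasing if $\det A_i>0$ and decreasing otherwise. It is a strict contraction for the metric $|\log q-\log q'|$~\cite{birkhoff}. Hence $q$ is a well-defined continuous function of the input, and its law satisfies $\sigma=\frac12(f_0)_*\sigma+\frac12(f_1)_*\sigma$. The same holds for $p$, with the transposed matrices.

\emph{Step 1: exponents at the endpoints.} Let $I$ be the convex hull of $\supp\sigma$. It contains the fixed points of $f_0$ and $f_1$, which are distinct, so it is a non-degenerate interval. Both $f_0(I)$ and $f_1(I)$ are contained in $I$, and each endpoint of $I$ belongs to one of them. By strict contraction neither image contains both endpoints. We can therefore label the endpoints so that $e_i\in f_i(I)\setminus f_{1-i}(I)$. Near $e_i$ we have $\sigma=\frac12(f_i)_*\sigma$. By monotonicity, $e_i=f_i(e_i)$ if $\det A_i>0$, and $e_i=f_i(e_{1-i})$ if $\det A_i<0$.

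Suppose that $\det A_i>0$, and let $J\subset I$ be a short interval containing $e_i$. Then $\sigma(f_i^nJ)=2^{-n}\sigma(J)>0$. Near its fixed point, $f_i$ is smoothly conjugate to multiplication by $1/\chi(A_i)$, so $|f_i^nJ|\asymp\chi(A_i)^{-n}$. It follows that $\sigma(B(e_i,\delta))\asymp\delta^{\gamma(A_i)}$. If in addition $\det A_{1-i}<0$, then $f_{1-i}$ carries this estimate to $e_{1-i}$, with the same exponent. If both determinants are negative, we apply the argument to $f_i\circ f_{1-i}$, which fixes $e_i$ and reduces mass by a factor of four. The exponent at both endpoints is then $2\gamma(A_0A_1)$. Transposition preserves determinants and eigenvalues, so the law of $p$ has the same endpoint exponents.

\emph{Step 2: the margin distribution.} We take the features $z=y\,\phi(x_0)\otimes(1,p)\otimes(1,q)$, where $\phi(0),\phi(1)$ is the standard basis of $\R^2$. No two of them lie on one ray, so (S) implies (H), and Lemma~\ref{lem:cross} applies. Let $\theta_*$ be regular, and condition on the window $(x_{-K},\dots,x_K)$. Then $y$ and $x_0$ are fixed, and $p$ and $q$ are independent. Their laws are Möbius images of the laws in Step~1, so they have the same endpoint exponents. The convex hull of their joint support is a non-degenerate rectangle whose corners belong to the support.

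Rescale the rectangle affinely to $[0,1]^2$. The margin is affine in each variable, so it equals
\[
m_{00}(1-p)(1-q)+m_{10}\,p(1-q)+m_{01}(1-p)q+m_{11}\,pq ,
\]
where the $m_{ij}\geq0$ are the margins at the corners. By regularity at most one of them vanishes. If none vanishes, the window does not contribute to $F_{\theta_*}(\delta)$ for small $\delta$. If, say, $m_{00}=0$, then the margin is $\asymp1-(1-p)(1-q)\asymp\max(p,q)$. The window then contributes $\asymp\delta^{\gamma^{\rm L}+\gamma^{\rm R}}$, where $\gamma^{\rm L}$ and $\gamma^{\rm R}$ are the endpoint exponents at that corner. There are finitely many windows, and at least one contributes because $\theta_*\in\partial\cZ$. So $F_{\theta_*}(\delta)\asymp\delta^\nu$, where $\nu$ is the smallest of these sums. \eref{eq:sandwich} completes the proof.
\end{proof}

\paragraph{Comparison with simulations --} Example~1 of~\cite{ZI} is rule 30 with
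\[
A_0=\begin{pmatrix}0.782735&0.225481\\-0.21562&0.290028\end{pmatrix},\qquad
A_1=\begin{pmatrix}1.17554&-0.275503\\1.18283&-0.157563\end{pmatrix},
\]
and with the leading eigenvectors of $A_0$ as boundary vectors. Assumption (P) holds in the basis $(1,-1)^{\mathsf T},(1,2)^{\mathsf T}$. The intervals $f_0(I)$ and $f_1(I)$ are disjoint on both sides, so the signs of suitable linear forms in $\ell$ and $r$ reveal $x_{-1}$ and $x_1$. For fixed $x_0$, rule 30 is a product of a function of $x_{-1}$ and a function of $x_1$. Hence (S) holds with $B_0$ and $B_1$ of rank one.

The eigenvalue ratios are $\chi(A_0)\approx1.515$ and $\chi(A_1)\approx5.174$. To three decimals, Theorem~\ref{thm:tn} gives
\[
\nu\in\{0.843,\ 2.090,\ 3.336\}.
\]
The exponent fitted to the averaged test error in~\cite{ZI} is $0.85$, close to the smallest of these values. For their Examples~2 and~3 the formulas give $0.23$ and $\{0.38,0.55,0.71\}$, which are below the fitted values $0.75$ and $0.84$. In those examples $\chi(A_1)$ is about $460$ and $37$, so a fit over a finite range may not reach the asymptotic regime. We have not tested this explanation.

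\section{Summary and discussion}
\paragraph{Perceptron grokking} For data of boundary dimension $\alpha\leq D$, the possible critical exponents form the interval $[\nu_D(\alpha),\alpha]$. The isotropic formula of~\cite{ZI} is exact on smooth convex domains and is a universal lower bound. For $\xi>1$ it is never attained, and the first branch of \eref{eq:nu} replaces it. The margin distribution that gives the exponent also gives the large-sample law of the grokking time. We do not know whether the logarithmic factor in Theorem~\ref{thm:main}(a) can always be removed.

\paragraph{Learning local rules} For fixed positive attention matrices of bond dimension two, the last inputs to be learned have eventually periodic contexts, of period one or two. The exponent is set by the rate at which the network forgets these contexts. Larger bond dimensions and trained attention tensors remain open.

\appendix

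\section{Data with a prescribed critical exponent}
\label{app:sharp}
Here we prove Theorem~\ref{thm:main}(d). The building block is a Cantor measure placed on a convex curve whose curvature is carried by a subset of the Cantor set.

We call a measure \emph{$\beta$-regular} if balls of radius $r\leq1$ centred on its support have mass $\asymp r^\beta$. For $0<\beta\leq1$ put $\rho=2^{-1/\beta}$, and let $\mu_\beta$ be the law of
\begin{align}
\label{eq:digits}
q=(1-\rho)\sum_{n\geq1}d_n\rho^{n-1}\in[0,1]
\end{align}
with independent fair digits $d_n\in\{0,1\}$. Fixing the first $n$ digits confines $q$ to a \emph{level-$n$ interval} of length $\rho^n$. These intervals have disjoint interiors and mass $2^{-n}=\rho^{\beta n}$, so $\mu_\beta$ is $\beta$-regular. Let $\mu_0$ be the point mass at zero.

\begin{lemma}
\label{lem:curve}
For all $\beta,\zeta\in[0,1]$ there is a Lipschitz function $\varphi\geq0$ on $[0,1]$ with the following property. Let $g_p(q)$ be $\varphi(q)-pq$ minus its minimum over $\supp\mu_\beta$. Then, for almost every $p\in(0,1)$,
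\[
\mu_\beta\{g_p\leq\delta\}=\delta^{\beta/(1+\zeta\beta)+o(1)}\qquad(\delta\to0).
\]
\end{lemma}

\begin{proof}
If $\zeta\beta=0$ we take $\varphi(q)=q$, so that $g_p(q)=(1-p)q$. Otherwise put $\beta'=\zeta\beta$. Let $\mu'$ be the law of \eref{eq:digits} when the digits with $\lfloor\zeta n\rfloor>\lfloor\zeta(n-1)\rfloor$ are fair and all other digits are zero. This measure has no atoms, and its support is contained in that of $\mu_\beta$. A level-$n$ interval has $\mu'$-mass zero or $2^{-\lfloor\zeta n\rfloor}\asymp\rho^{\beta'n}$. Hence the distribution function $H$ of $\mu'$ is Hölder continuous with exponent $\beta'$.

Let $\varphi(q)=\int_0^qH$, and let $q_p=\min\{q:H(q)\geq p\}$. Then $q_p\in\supp\mu'$ and $H(q_p)=p$. So $q_p$ minimises the convex function $\varphi(q)-pq$, and
\[
g_p(q)=\int_{q_p}^q(H-p)\lesssim|q-q_p|^{1+\beta'} .
\]
For the reverse bound, note that the values of $H$ at the ends of a level-$n$ interval are multiples of $2^{-\lfloor\zeta n\rfloor}$. By the Borel--Cantelli lemma, almost every $p$ is, for all large $n$, at distance at least $n^{-2}2^{-\lfloor\zeta n\rfloor}$ from all such multiples. The point $q_p$ lies in a level-$n$ interval and $H$ is monotone, so $|H(q)-p|\geq n^{-2}\rho^{\beta'n}$ whenever $|q-q_p|\geq\rho^n$. Hence $g_p(q)\geq n^{-2}\rho^{(1+\beta')n}$ whenever $|q-q_p|\geq2\rho^n$.

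The set $\{g_p\leq\delta\}$ thus lies between two intervals centred at $q_p$, both of radius $\delta^{1/(1+\beta')+o(1)}$. The claim follows because $\mu_\beta$ is $\beta$-regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Put $\beta_i=\min\{1,(\alpha-i+1)_+\}$ for $1\leq i\leq D$, so that $\sum_i\beta_i=\alpha$. The function
\[
\nu(\zeta)=\beta_D+\sum_{i<D}\frac{\beta_i}{1+\zeta\beta_i}
\]
is continuous, with $\nu(0)=\alpha$ and $\nu(1)=\nu_D(\alpha)$. Choose $\zeta\in[0,1]$ with $\nu(\zeta)=\nu$. Let $\varphi_i$ be the function of Lemma~\ref{lem:curve} for $(\beta_i,\zeta)$, and write $g_{i,p}$ for the associated functions. With independent $q_i\sim\mu_{\beta_i}$, let $P^+$ be the law of
\[
x=\Big(q_1,\dots,q_{D-1},\ D+1+q_D+\sum_{i<D}\varphi_i(q_i)\Big),
\]
and let $P^-$ be the law of $-x$. The map $q\mapsto x$ is bi-Lipschitz, so both classes are $\alpha$-regular and satisfy (U) and (L). The hyperplane $x_D=0$ separates them strictly.

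Let $u=\lambda(p,-1)$ with $\lambda>0$ and $p\in(0,1)^{D-1}$. Then
\[
h_+(u)-u\cdot x=\lambda\Big(q_D+\sum_{i<D}g_{i,p_i}(q_i)\Big).
\]
This is a sum of $D$ independent non-negative terms. It is at most $\delta$ if every term is at most $\delta/D$, and only if every term is at most $\delta$. By Lemma~\ref{lem:curve},
\begin{align}
\label{eq:example cap}
M_+(u,\delta)=\delta^{\nu+o(1)}\quad\text{for almost every such }u .
\end{align}

It remains to show that the flow enters $\cZ$ in these directions. Consider $\theta=(w,b)=(-u,h_+(u))$. Its smallest margin on the positive class is zero. On that class $w\cdot x\geq2\lambda$, so $b\leq-2\lambda$, and the margins on the negative class are at least $4\lambda$. These points $\theta$ therefore form a relatively open subset $\mathcal O$ of $\partial\cZ$, which is invariant under positive scaling.

Every point of $\Sigma$ has the form $(x,\pm1)$ with $x\in\supp P^+$. Hence $z\cdot z'\geq(D+1)^2-1\geq3$ for all $z,z'\in\Sigma$, and $V(0)\cdot z=a_N\cdot z\geq3$ on $\Sigma$. Choose $\theta_0\in\mathcal O$ so close to the origin that $V(\theta)\cdot z\geq1$ for all $z\in\Sigma$ and all $\theta$ near $\theta_0$. In this neighbourhood every margin grows at rate at least one. So every initial condition outside $\cZ$ and sufficiently close to $\theta_0$ enters $\cZ$ through $\mathcal O$. On this non-empty open set, Lemma~\ref{lem:cross}, \eref{eq:margin cap} and \eref{eq:example cap} give the exponent $\nu$ almost everywhere.
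\end{proof}

\section{Grokking time for large training sets}
\label{app:time}
Here we prove Theorem~\ref{thm:time}. We take the training sets to be initial segments of two infinite sequences of samples. Almost surely $a_N\to a$, $G_N\to G$, and the samples are dense in $\Sigma$. In the first three steps we fix such a realisation. We write $V,\Phi$ for the population field and flow, and $V_N,\Phi^N$ for the empirical ones.

\paragraph{The entry law --} Let $\Gamma$ be the set of $(t,\theta)\in(0,\infty)\times\partial\cZ$ such that $\theta$ is regular, $V(\theta)\cdot\mathbf n(\theta)>0$, and $\Phi_{-s}(\theta)\notin\cZ$ for $0<s\leq t$. The map $\Psi$ from the proof of Lemma~\ref{lem:cross} is injective on $\Gamma$, with inverse $\theta(0)\mapsto(t_\epsilon,\theta_*)$. By that lemma its image is almost all of $\Omega$. Let $\varrho$ be the density of $\theta(0)$. By the area formula and \eref{eq:jacobian}, the pair $(t_\epsilon,\theta_*)$ has the density
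\[
f(t,\theta)=1_\Gamma(t,\theta)\,\varrho(\Phi_{-t}\theta)\,\ee^{t\operatorname{Tr}G}\,V(\theta)\cdot\mathbf n(\theta)
\]
with respect to $\dd t$ times surface measure. Since $G$ is positive definite, every population trajectory converges to the interior point $G^{-1}a$, and so $\int f=1$. We define $\Gamma_N$ and $f_N$ in the same way for the empirical flow. Then $\int f_N\leq1$.

\paragraph{One trajectory --} Fix $(t,\theta)\in\Gamma$ and $\eta\in(0,1)$, and put $\kappa=V(\theta)\cdot z_*$. The curves $\theta_N(s)=\Phi^N_{-s}(\theta)$ converge to $\Phi_{-s}(\theta)$ in $C^1[0,t]$. As in \eref{eq:local}, there are a neighbourhood $U$ of $z_*$ in $\Sigma$ and $s_0\in(0,t)$ such that, for all large $N$ and $0<s\leq s_0$,
\begin{align}
\label{eq:local N}
|\theta_N(s)\cdot z-\theta\cdot z+\kappa s|<\eta\kappa s\quad(z\in U),\qquad\theta_N(s)\cdot z>0\quad(z\in\Sigma\setminus U).
\end{align}
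On $[s_0,t]$, the smallest training margin $\min_i\theta_N(s)\cdot z_i$ converges uniformly to the negative continuous function $\min_{z\in\Sigma}\Phi_{-s}(\theta)\cdot z$. So for large $N$ the training error is positive on this interval.

Together with \eref{eq:local N} at $z=z_*$, this shows that $(t,\theta)\in\Gamma_N$ for large $N$. Hence $f_N\to f$ pointwise on $\Gamma$.

Next let $m_N(\theta)=\min_i\theta\cdot z_i$. It tends to zero, and for large $N$ it is attained in $U$. By \eref{eq:local N}, the training error of $\theta_N(s)$ is zero for $s\leq m_N/((1+\eta)\kappa)$ and positive for $m_N/((1-\eta)\kappa)<s\leq t$. The empirical trajectory that enters $\cZ$ at the point $\theta$ at time $t$ therefore satisfies, for all large $N$,
\begin{align}
\label{eq:tG}
\frac{m_N(\theta)}{(1+\eta)\kappa}\leq t_{\rm G}\leq\frac{m_N(\theta)}{(1-\eta)\kappa}.
\end{align}

\paragraph{Decoupling --} Since $\int f_N\leq\int f$, we have $\int|f_N-f|\leq2\int(f-f_N)_+$. The right-hand side tends to zero by dominated convergence.

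\paragraph{Conclusion --} The quantity $\int|f_N-f|$ is at most two and tends to zero almost surely, so its mean tends to zero. The joint law of the training set and $(t_\epsilon,\theta_*)$ is thus within $o(1)$, in total variation, of the product law under which $(t,\theta)$ has density $f$ and is independent of the samples.

The grokking time is a function of the training set and of $(t_\epsilon,\theta_*)$. By the second step and Fubini's theorem, \eref{eq:tG} holds with probability $1-o(1)$ under the product law. Under the same law,
\[
\Pr(m_N(\theta)>\delta\mid\theta)=(1-\pi_+)^N(1-\pi_-)^N,
\]
where $\pi_\pm$ is the probability that a sample of class $\pm$ has margin at most $\delta$. We have $\pi_++\pi_-=2F_\theta(\delta)$, and $|(1-\pi)^N-\ee^{-N\pi}|\leq1/N$ for $\pi\in[0,1]$. Hence the conditional probability equals $\ee^{-2NF_\theta(\delta)}$ up to an error of at most $2/N$. By \eref{eq:tG}, the event $t_{\rm G}>s$ follows from $m_N>(1+\eta)\kappa s$ and implies $m_N>(1-\eta)\kappa s$. Averaging over $\theta$, which has the law of $\Theta$, gives both inequalities of Theorem~\ref{thm:time} with errors independent of $s$. \qed

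\end{document}
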